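\documentclass[onecolumn,notitlepage,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{An approximate eigenvector relation determines the memory capacity
of reservoir recurrent neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A reservoir recurrent neural network (RNN) stores its recent inputs in the activity of correlated neurons. Takasu and Aoyagi derived the memory capacity of such a network by expanding the inverse covariance matrix in a Neumann series and evaluating the terms with the dynamical cavity method. In this paper, we give a short and rigorous proof of their formula that uses neither tool. We show that the trace left by each past input is an approximate eigenvector of the covariance matrix, which can be checked from two independent runs of the network. The result holds for every recurrent gain, includes self-averaging, and remains valid where the series diverges. Averages are taken over inputs and noise after a washout period that grows with the network size. The formula carries over to infinitely long time averages whenever the washout removes the transient. We prove this last property for weak coupling or strong noise; elsewhere it remains an assumption.
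\end{abstract}

\maketitle

\section{Introduction}

Reservoir computing processes a time series by feeding it to a fixed recurrent neural network (RNN) and training a linear readout of the resulting activity~\cite{Jaeger2001,Maass2002}. A basic measure of such a system is its memory capacity, the total accuracy with which past inputs can be recovered~\cite{Jaeger2002}. Often only $L$ of the $N$ neurons are read, and one wants to know how much memory is gained by reading more.

Mean-field theories that neglect correlations between the readout neurons predict a capacity proportional to $L$~\cite{Schuecker2018,Haruna2019}. Takasu and Aoyagi~\cite{TA} found that correlations make the growth sublinear, and obtained a formula for $L$ of order $\sqrt N$. They expand the inverse covariance matrix around its diagonal and apply the dynamical cavity method~\cite{Clark2023}, with one more auxiliary neuron at each order. Three orders are computed, and the pattern is extended to the others. The calculation assumes self-averaging and is confined to the range where the expansion converges.

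In this study, we prove the formula without expanding the inverse. The capacity at a given delay involves the inverse covariance only through its action on one vector, and this vector is nearly an eigenvector. Two second-moment estimates therefore replace the whole hierarchy of cavity calculations. The probabilistic tools are rotation invariance and two standard Gaussian tail bounds.

Several ingredients come from earlier work. A memory function of the same rational form was found by White, Lee, and Sompolinsky for linear orthogonal networks in an annealed approximation~\cite{White2004}. The splitting of the activation into a linear part and a weakly correlated residual is that of Shen and Hu~\cite{Shen2025} and Clark~\cite{Clark2026}, who use it in cavity arguments for the covariance of networks without a common input. Revealing a Gaussian matrix one product at a time is the conditioning technique of Bolthausen~\cite{Bolthausen2014} and of Bayati and Montanari~\cite{Bayati2011}. We use its Gram--Schmidt form, as Li and Wei do for a growing number of steps~\cite{Li2022}. Writing a squared average with two replicas is standard in the theory of disordered systems.

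\section{Model setup}

We consider the network of Ref.~\cite{TA},
\begin{equation}\label{model}
x(t)=J\phi(x(t-1))+u\,s(t)+\xi(t),\qquad x(t)\in\mathbb R^N .
\end{equation}
The weights $J_{ij}\sim\mathcal N(0,g^2/N)$ and $u_i\sim\mathcal N(0,1)$, the inputs $s(t)\sim\mathcal N(0,\sigma_s^2)$, and the noises $\xi_i(t)\sim\mathcal N(0,\sigma_n^2)$, $t\in\mathbb Z$, are all independent. The activation $\phi$ acts on each coordinate. It is odd, continuously differentiable, increasing, and concave on $[0,\infty)$, with $\phi'(0)=1$ and $\phi(\infty)=1$. A subscript $S$ restricts a vector to the readout neurons $1,\dots,L$.

The parameters $g>0$ and $\sigma_n\ge0$ do not depend on $N$. With $Z\sim\mathcal N(0,1)$, the mean-field equation for the variance of a neuron is
\begin{equation}\label{dmf}
K=F(K),\qquad F(q)\equiv\sigma_n^2+g^2\,\E\,\phi(\sqrt q\,Z)^2 .
\end{equation}
We assume $\sigma_n>0$ or $g>1$, which is exactly the condition for a solution $K>0$ to exist. This solution is unique, and
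\begin{equation}
\kappa\equiv\E\,\phi'(\sqrt K Z),\qquad \lambda\equiv g^2\kappa^2
\end{equation}
satisfy $0<\lambda<1$ (see Appendix~\ref{A1}).

\section{Memory capacity}

Reference~\cite{TA} works with steady-state time averages and evaluates them from large-$N$ estimates made at finite time lags. We make this procedure definite as follows. The network starts from an independent state $x(0)\sim\mathcal N(0,KI)$ and runs for a washout time $T$. The bracket $\langle\cdot\rangle$ averages over $x(0)$, $s$, and $\xi$ at fixed $J$ and $u$. The quenched average over $J$ and $u$ is $[\,\cdot\,]$, and $\E$ averages over everything. Infinitely long time averages are treated in Sec.~\ref{sec:time}.

Let $\hat s_d\equiv s(T-d)/\sigma_s$. The memory capacity is $MC\equiv\sum_{d\ge0}M_d$, where
\begin{equation}\label{Md}
M_d\equiv1-\min_{w\in\mathbb R^L}\big\langle(w\cdot x_S(T)-\hat s_d)^2\big\rangle
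=a_d^\top C^{-1}a_d ,
\end{equation}
with $a_d\equiv\langle\hat s_d\,x_S(T)\rangle$ and $C\equiv\langle x_S(T)x_S(T)^\top\rangle$. We have $0\le M_d\le1$, and $M_d=0$ for $d\ge T$.

\section{Eigenvector analysis of memory capacity}

We adopt the scaling
\begin{equation}\label{scaling}
L=\lfloor\alpha N^c\rfloor,\qquad \sigma_s^2=\tilde\sigma_s^2N^{-c},\qquad 0<c\le\tfrac12,
\end{equation}
and put $\beta\equiv\alpha\tilde\sigma_s^2/K$. The formula of Ref.~\cite{TA} concerns $c=1/2$.

\begin{theorem}
Let $\alpha,\tilde\sigma_s>0$, and let $T\to\infty$ with $T=N^{o(1)}$. Define
\begin{equation}\label{main}
MC_*\equiv\sum_{d=0}^\infty\frac{\beta\lambda^d}{1+\beta\lambda^d}.
\end{equation}
Then $\big[\,|MC-MC_*|\,\big]\le L^{-1/4+o(1)}+\beta\lambda^T/(1-\lambda)$. In particular, as $N\to\infty$, $MC\to MC_*$ in probability and $\sum_d[M_d]\to MC_*$.
\end{theorem}

For $\beta<1$, expanding each fraction gives
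\begin{equation}
MC_*=\sum_{d=0}^\infty\sum_{n=0}^\infty(-1)^n
\left\{\frac{\alpha\tilde\sigma_s^2}{K}(g\kappa)^{2d}\right\}^{n+1},
\end{equation}
which is Eq.~(7) of Ref.~\cite{TA}. For $\beta\ge1$ this series diverges, while Eq.~(\ref{main}) still holds.

The proof starts by subtracting the response of a linear network with gain $\kappa$:
\begin{equation}\label{split}
v_d\equiv(\kappa J)^du,\qquad
m(t)\equiv\sum_{d=0}^{t-1}v_d\,s(t-d),\qquad
y(t)\equiv x(t)-m(t).
\end{equation}
At time $T$ the readout is $x_S=\sum_{d<T}w_d\hat s_d+y_S$, where $w_d\equiv\sigma_s(v_d)_S$. We show that
\begin{equation}\label{three}
w_d\cdot w_k\approx\beta K\lambda^d\delta_{dk},\qquad
\langle\hat s_d\,y_S\rangle\approx0,\qquad
\langle y_Sy_S^\top\rangle w_d\approx Kw_d .
\end{equation}
These relations give
\begin{equation}\label{eigen}
a_d\approx w_d,\qquad Cw_d\approx K(1+\beta\lambda^d)\,w_d ,
\end{equation}
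and Eq.~(\ref{Md}) becomes $M_d\approx\beta\lambda^d/(1+\beta\lambda^d)$.

To establish Eq.~(\ref{three}), we reveal $J$ only on the vectors to which it has been applied so far. Given this information, $y(t)$ is exactly Gaussian, with a small mean and a covariance close to $KI$ (Appendix~\ref{A}). This remains true after a complete earlier run of the same network has been revealed, and that is enough to control averages at fixed weights (Appendix~\ref{B}).

\section{Input-induced correlations make the capacity grow logarithmically}

Equation~(\ref{eigen}) shows which correlations matter. The common input raises the variance along $w_d$ from $K$ to $K(1+\beta\lambda^d)$, although it barely changes any single entry of $C$. Keeping only the diagonal of $C$ misses this increase and gives the linear law $\beta/(1-\lambda)$. The ratio of $MC_*$ to the linear law is
\begin{equation}
r=(1-\lambda)\sum_{d=0}^\infty\frac{\lambda^d}{1+\beta\lambda^d},
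\end{equation}
whose expansion in $\beta$ is the decay rate in Eq.~(13) of Ref.~\cite{TA}. It decreases strictly from one to zero as $\alpha$ grows. Comparing Eq.~(\ref{main}) with an integral over $d$ also gives
\begin{equation}
0\le MC_*-\frac{\ln(1+\beta)}{\ln(1/\lambda)}\le1 .
\end{equation}

\section{Robustness of the formula}

\subsection{Infinitely long time averages}\label{sec:time}

For $\sigma_n>0$, infinitely long time averages at fixed $N$ equal averages in a stationary trajectory $x^\infty$. Let $MC_\infty$ be the capacity that they define. We say that the washout removes the transient if, for some $T$ as in the theorem, $x$ and $x^\infty$ can be realized together, with the same input but not necessarily the same noise, so that
\begin{equation}\label{washout}
\big[\big\langle|x_S(T)-x^\infty_S(T)|^2\big\rangle\big]\to0 .
\end{equation}

\begin{corollary}
If $\sigma_n>0$ and Eq.~(\ref{washout}) holds, then $[\,|MC_\infty-MC_*|\,]\to0$. Equation~(\ref{washout}) holds whenever $4g^2\,\E\,\phi'(\sigma_nZ)^2<1$. This includes every $g\le1/2$, and any $g$ once $\sigma_n$ is large enough.
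\end{corollary}

The proof is in Appendix~\ref{C2}. We do not prove Eq.~(\ref{washout}) outside this range. There the theorem is still unconditional, but the identification of its limit with the infinite time average rests on an exchange of the long-time and large-$N$ limits. The cavity calculations rely on such an exchange too, implicitly in Ref.~\cite{TA} and explicitly in Ref.~\cite{Clark2026}.

\subsection{RNN with a linear activation function}

The theorem also holds for $\phi(x)=x$ with $g<1$ and $\sigma_n>0$. Here $K=\sigma_n^2/(1-g^2)$, $\kappa=1$, and $\lambda=g^2$. Equations~(\ref{Fbound})--(\ref{psi2}) below are then immediate, and the rest of the proof is unchanged.

\section{Discussion}

In the present study, we reduced the memory capacity formula of Takasu and Aoyagi to an eigenvector relation. Their Neumann series is the geometric expansion of one reciprocal eigenvalue for each delay. Its divergence at $\beta=1$ therefore reflects no change in the network. The proof never computes the correlation of an individual pair of neurons. It also never follows a perturbation along a trajectory, so chaos needs no separate treatment.

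Gaussian weights and an odd activation are both used in the argument. The other architectures and the nonlinear capacities that Ref.~\cite{TA} examines numerically are not covered. Proving Eq.~(\ref{washout}) for all gains is a question about the mixing of random networks, which we leave open.

\appendix

\section{CONDITIONAL STATISTICS OF THE RESERVOIR}\label{A}

We write $\sigma\equiv\sigma_s$ and use $|\cdot|$ for the Euclidean norm. By Eq.~(\ref{scaling}),
\begin{equation}
L\sigma^2=\beta K+O(\sigma^2),\qquad N^{-1/2}=O(\sigma^2).
\end{equation}
We use two standard bounds.
\begin{itemize}
\item[(G1)] A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $r$ with probability at most $2e^{-r^2/2}$~\cite{BLM}.
\item[(G2)] All singular values of an $N\times\ell$ standard Gaussian matrix, $\ell\le N$, lie within $\sqrt\ell+r$ of $\sqrt N$ with probability at least $1-2e^{-r^2/2}$~\cite{DS}.
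\end{itemize}
An event is \emph{exceptional} if its probability is at most $e^{-N^\gamma}$ for some $\gamma>0$ and all large $N$. We write $X\prec\epsilon$, or $X=O_\prec(\epsilon)$, if $|X|>N^\eta\epsilon$ is exceptional for every $\eta>0$, uniformly in all indices. Such bounds can be multiplied, summed over $N^{o(1)}$ terms, and maximized over polynomially many terms.

They can also be averaged. Each variable that we average is bounded by $(2+\|J\|)^{O(T)}$ times a fixed polynomial in $N$ and the norms of the Gaussian data, or by a conditional mean of such a quantity. By (G2) its second moment is at most $e^{N^{o(1)}}$. Exceptional events thus contribute less than any power of $1/N$.

\subsection{Gaussian averages of the activation function}\label{A1}

The function $F$ is increasing. Since $\phi(x)/x$ is nonincreasing for $x>0$ and $\phi$ saturates, $F(q)/q$ decreases strictly to zero, starting from $\infty$ if $\sigma_n>0$ and from $g^2$ otherwise. Hence $K$ exists and is unique, and $F(q)$ lies between $q$ and $K$:
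\begin{equation}\label{Fbound}
|F(q)-K|\le|q-K| .
\end{equation}
As in Ref.~\cite{TA}, integration by parts and the Cauchy--Schwarz inequality give
$K\lambda=g^2\{\E\,Z\phi(\sqrt KZ)\}^2<g^2\,\E\,\phi(\sqrt KZ)^2\le K$, so $\lambda<1$.

Let $X=\mu+\sqrt q\,Z$ with $q\ge K/2$, and put $\psi_q(\mu)\equiv\E\,\phi(X)$. For bounded even $H$, the average $\E H(X)$ is even in $\mu$, and
$\partial_\mu^2\E H(X)=2\partial_q\E H(X)=q^{-1}\E\,(Z^2-1)H(X)$ is bounded. Taking $H=\phi^2$ and $H=\phi'$, and using $\psi_q(0)=0$, we obtain
\begin{equation}\label{psi1}
\E\,\phi(X)^2=\E\,\phi(\sqrt qZ)^2+O(\mu^2),\qquad
\psi_q(\mu)=\kappa\mu+O\big(|\mu|^3+|\mu||q-K|\big).
\end{equation}
An even nonnegative function that is nonincreasing in $|x|$ is a mixture of indicators of centered intervals, so its Gaussian average is largest at $\mu=0$. Applied to $\phi'$, this gives
\begin{equation}\label{psi2}
0\le\psi_q'(\mu)\le\psi_q'(0)=\kappa+O(|q-K|).
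\end{equation}

\subsection{Revealing the recurrent weights}

Suppose that we compute $\ell<N$ products $Jf_1,\dots,Jf_\ell$, where each $f_k$ depends only on what has been revealed so far. Variables independent of $J$ may be revealed between products. Gram--Schmidt orthogonalization gives orthonormal directions $\nu_k$ with $f_k\in\mathrm{span}(\nu_1,\dots,\nu_k)$. If $f_k$ adds no new direction, we choose $\nu_k$ by a fixed rule. At step $k$ we reveal
\begin{equation}
\zeta_k\equiv\sqrt N\,J\nu_k/g ,
\end{equation}
which determines $Jf_k$.

Each $\zeta_k$ is a standard Gaussian vector independent of everything revealed before it. Indeed, suppose that the restriction of $J$ to the orthogonal complement of $\nu_1,\dots,\nu_{k-1}$ is conditionally a matrix of independent $\mathcal N(0,g^2/N)$ entries. By rotation invariance, its action on $\nu_k$ is independent of its action on the remaining directions. This proves the claim at step $k$ and the supposition at step $k+1$.

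Thus $G=(\zeta_1,\dots,\zeta_\ell)$ is a standard Gaussian matrix. We call the span of the $\nu_k$ the \emph{explored subspace}; in this basis $J$ acts on it as $gG/\sqrt N$. By (G2), and because the rows of $G$ have norms $O_\prec(\sqrt\ell)$,
\begin{equation}\label{iso}
Jp\cdot Jp'=g^2\,p\cdot p'+O_\prec\big(\sqrt{\ell/N}\big)|p||p'|,\qquad
\|Jp\|_\infty\prec\sqrt{\ell/N}\,|p| ,
\end{equation}
simultaneously for all $p,p'$ in the explored subspace.

\subsection{Statistics of the signal vectors}

We always begin by revealing $\zeta_0\equiv u$ and taking $f_{k+1}=\zeta_k$ for $0\le k<T$. This is the familiar Arnoldi reduction of $J$.

\begin{lemma}\label{lem1}
These $T$ products determine $v_0,\dots,v_{T-1}$, and for $d,k<T$,
\begin{equation}
\|v_d\|_\infty\prec1,\qquad w_d\cdot w_k=\beta K\lambda^d\delta_{dk}+O_\prec(\sigma).
\end{equation}
\end{lemma}

\begin{proof}
The vector $\zeta_k$ is independent of $\nu_1,\dots,\nu_k$. Hence $\nu_j\cdot\zeta_k\prec1$ for $j\le k$, and $\nu_{k+1}\cdot\zeta_k=\sqrt N+O_\prec(1)$. Expanding $\zeta_k$ in these directions gives
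\[
(J/g)\zeta_k=\zeta_{k+1}+\sum_{j=1}^{k+1}E_{jk}\zeta_j,\qquad
\epsilon\equiv\max_k\sum_j|E_{jk}|\prec N^{-1/2}.
\]
By iteration, $(J/g)^du-\zeta_d$ is a combination of the $\zeta_j$ whose coefficients have absolute sum at most $(1+\epsilon)^d-1\prec N^{-1/2}$. Therefore $\|v_d-\lambda^{d/2}\zeta_d\|_\infty\prec N^{-1/2}$. Both claims follow, since $(\zeta_d)_S\cdot(\zeta_k)_S=L\delta_{dk}+O_\prec(\sqrt L)$.
\end{proof}

\subsection{Statistics of a single run}

A \emph{run} is a trajectory on $0\le t\le T$ with its own $x(0)$, $s$, and $\xi$. From Eqs.~(\ref{model}) and (\ref{split}),
\begin{equation}\label{yrec}
y(t+1)=Jf(t)+\xi(t+1),\qquad f(t)\equiv\phi(x(t))-\kappa m(t).
\end{equation}
We generate a run after the signal vectors, and possibly after other runs. Its inputs are revealed first, so that every $m(t)$ is known and $\|m(t)\|_\infty\prec\sigma$. We then draw $x(0)$ and iterate Eq.~(\ref{yrec}), revealing one product and one noise vector at each step. Let $\mathcal G_t$ be the information available just before $y(t)$ is produced, and let $\E_t\equiv\E(\,\cdot\,|\mathcal G_t)$.

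\begin{lemma}\label{lem2}
Let the total number of products be $\ell\le N^{1/2+o(1)}$. For $0\le t\le T$, the law of $y(t)$ given $\mathcal G_t$ is $\mathcal N(e(t),K_tI)$, where $e(t)=Jp(t)$, the vector $p(t)$ lies in the explored subspace, and
\begin{equation}
|p(t)|\prec\sqrt\ell+\sqrt N\sigma^2,\qquad |K_t-K|\prec\sigma^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $P_t$ project onto the directions chosen before the product $Jf(t)$. It is determined by $\mathcal G_t$. On the part of $f(t)$ orthogonal to these directions, $J$ produces a new Gaussian vector. The stated law is therefore exact, with $p(0)=0$, $K_0=K$, and
\begin{equation}\label{exact}
p(t+1)=P_tf(t),\qquad
K_{t+1}=\sigma_n^2+\frac{g^2}{N}\big(|f(t)|^2-|p(t+1)|^2\big).
\end{equation}
Let $\tau$ be the first time at which $|K_\tau-K|>\sigma$, or $\tau=T$ if there is none. Consider $t<\tau$, and omit the argument $t$ from $f$, $m$, and $e$. Given $\mathcal G_t$, the vector $f$ is a $\sqrt{K_t}$-Lipschitz function of a standard Gaussian vector. Applying (G1) to each coordinate of $P_tf$ in the basis $\nu_k$, and to $|f|$, gives
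\begin{equation}\label{conc}
|P_t(f-\E_tf)|\prec\sqrt\ell,\qquad |f|=(\E_t|f|^2)^{1/2}+O_\prec(1).
\end{equation}

We first bound the mean. By Eqs.~(\ref{psi1}) and (\ref{psi2}),
\[
|\E_tf|=|\psi_{K_t}(m+e)-\kappa m|\le(\kappa+O(\sigma))|e|+O_\prec(\sqrt N\sigma^2).
\]
Outside an exceptional event, Eq.~(\ref{iso}) gives $|e|\le(g+o(1))|p(t)|$. Since $g\kappa<1$, we obtain
\[
|p(t+1)|\le|p(t)|+O_\prec(\sqrt\ell+\sqrt N\sigma^2).
\]
Summing at most $T$ increments proves the bound on $p$ up to time $\tau$. In particular, $|p|$ and $|e|$ are $O_\prec(\sqrt N\sigma)$ up to that time.

We next bound the variance. Equation~(\ref{psi1}) and $|\psi_q(\mu)|\le|\mu|$ give
\[
\E_t|f|^2=N\,\E\,\phi(\sqrt{K_t}Z)^2+O(|m|^2+|e|^2),
\]
where the average on the right is over $Z$ only. Equations~(\ref{exact}) and (\ref{conc}) then yield $K_{t+1}=F(K_t)+O_\prec(\sigma^2)$. By Eq.~(\ref{Fbound}) these errors at most add up, so $|K_t-K|\prec\sigma^2$ up to and including time $\tau$. The event $|K_\tau-K|>\sigma$ is thus exceptional, and outside it $\tau=T$.
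\end{proof}

\section{DERIVATION OF MEMORY CAPACITY}\label{B}

\subsection{Correlations at fixed weights}

\begin{lemma}\label{lem3}
For $d<T$, let $b_d\equiv\langle\hat s_d\,y_S(T)\rangle$ and $\tilde b_d\equiv\langle y_S(T)y_S(T)^\top\rangle w_d-Kw_d$. Uniformly in $d$,
\begin{equation}
\big[|b_d|^2\big]+\big[|\tilde b_d|^2\big]\le N^{o(1)}\sigma .
\end{equation}
\end{lemma}

\begin{proof}
Generate two runs of the same network, independent given $J$ and $u$, and mark the first with a prime. For a vector $A$ computed from a run and the weights,
\begin{equation}\label{replica}
\big[|\langle A\rangle|^2\big]=\E\,(A'\cdot A)=\E\,(A'\cdot\E_tA),
\end{equation}
provided that $A'$ is determined by the information $\mathcal G_t$ of the second run. Here $\ell=3T$, so Lemma~\ref{lem2} and Eq.~(\ref{iso}) give, in both runs,
\begin{equation}\label{small}
|p(t)|\prec\sqrt N\sigma^2,\qquad \|e(t)\|_\infty\prec\sigma^2,\qquad |y(t)|+|f(t)|\prec\sqrt N .
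\end{equation}

For $\tilde b_d$, take $A=(w_d\cdot y_S)y_S-Kw_d$ at time $T$. The Gaussian law gives
\[
\E_TA=(w_d\cdot e_S)e_S+(K_T-K)w_d .
\]
Since $|w_d|\prec1$, this has norm $O_\prec(L\sigma^4+\sigma^2)=O_\prec(\sigma^2)$. The Gaussian law of the first run gives $w_d\cdot y_S'\prec1$ and $|y_S'|\prec\sqrt L$, so $|A'|\prec1/\sigma$. Equation~(\ref{replica}) proves the bound on $\tilde b_d$.

For $b_d$, fix $\hat s=\hat s_d$ and follow, over the whole network, the quantity
\[
R_t\equiv\big[|\langle\hat s\,y(t)\rangle|^2\big]=\E\,\hat s\hat s'\,y'(t)\cdot y(t),\qquad R_0=0 .
\]
Below, $f$ and $y$ are taken at time $t<T$. Because $\langle\hat s\,\xi(t+1)\rangle=0$, Eq.~(\ref{yrec}) gives $R_{t+1}=\E\,\hat s\hat s'\,Jf'\cdot Jf$. Conditioning on $\mathcal G_{t+1}$ replaces $Jf$ with $JP_tf$. The vector $f'$ has already been explored, so $f'\cdot P_tf=f'\cdot f$. Equations~(\ref{iso}) and (\ref{small}) now give
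\[
R_{t+1}=g^2\,\E\,\hat s\hat s'\,f'\cdot f+O(N^{1/2+o(1)}\sigma^2).
\]
Write $f=\kappa y+h$, where $h\equiv\phi(x)-\kappa x$. Then $f'\cdot f=\kappa^2y'\cdot y+f'\cdot h+\kappa h'\cdot y$. Exchanging the two runs in the last term, we find
\[
\E\,\hat s\hat s'\,f'\cdot f=\kappa^2R_t+\E\,\hat s\hat s'\,(f'+\kappa y')\cdot\E_th .
\]
Equation~(\ref{psi1}), with $\mu=m_i+e_i$ and $q=K_t$, gives $\|\E_th\|_\infty\prec\sigma^3$. Hence
\[
R_{t+1}\le\lambda R_t+N^{1+o(1)}\sigma^3,
\]
and $R_T\le N^{1+o(1)}\sigma^3$. The model is invariant in law under permutations of the neurons, so $[|b_d|^2]=(L/N)R_T\le N^{o(1)}\sigma$.
\end{proof}

\subsection{Proof of the theorem}

Outside an exceptional event, all eigenvalues of $C$ are at least a constant $c_0>0$. For $\sigma_n>0$ this always holds with $c_0=\sigma_n^2$, because $\xi(T)$ is independent of the other terms in Eq.~(\ref{model}). The case $\sigma_n=0$ is checked in Appendix~\ref{C1}.

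Fix $d<T$. The $\hat s_k$ are orthonormal, so
\[
a_d=w_d+b_d,\qquad
C=\langle y_Sy_S^\top\rangle+\sum_{k<T}\big(w_kw_k^\top+w_kb_k^\top+b_kw_k^\top\big).
\]
Put $\epsilon_d\equiv\sigma+|\tilde b_d|+\sum_{k<T}|b_k|$. Applying $C$ to $w_d$ and using Lemma~\ref{lem1} gives
\[
a_d=\frac{Cw_d}{K(1+\beta\lambda^d)}+\rho_d,\qquad |\rho_d|\prec\epsilon_d .
\]
Since $|C^{-1}a_d|^2\le M_d/c_0\le1/c_0$, it follows that
\begin{equation}
M_d=\frac{a_d\cdot w_d}{K(1+\beta\lambda^d)}+\rho_d\cdot C^{-1}a_d
=\frac{\beta\lambda^d}{1+\beta\lambda^d}+O_\prec(\epsilon_d).
\end{equation}
The error never exceeds one, and Lemma~\ref{lem3} gives $[\epsilon_d]\le N^{o(1)}\sqrt\sigma=L^{-1/4+o(1)}$. Summing over the $N^{o(1)}$ delays $d<T$ preserves this bound. The delays $d\ge T$ contribute nothing to $MC$ and at most $\beta\lambda^T/(1-\lambda)$ to $MC_*$. \qed

\section{NOISE-FREE NETWORKS AND TIME AVERAGES}

\subsection{Lower bound on $C$ for $\sigma_n=0$ and $g>1$}\label{C1}

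Generate $Q=\lceil L\ln^2N\rceil$ runs in succession, with final readouts $X_1,\dots,X_Q$, and put $\hat C\equiv Q^{-1}\sum_jX_jX_j^\top$. Lemma~\ref{lem2} applies with $\ell=(Q+1)T$. Outside an exceptional event, every $X_j$ has conditional variance $K_T\ge K/2$ in each coordinate and satisfies $|X_j|\le N^{2/3}$.

For a fixed unit vector $b$, the conditional mean of $e^{-(b\cdot X_j)^2/K}$ is at most $(1+2K_T/K)^{-1/2}$, which is at most $2^{-1/2}$ when $K_T\ge K/2$. We multiply these bounds and use Markov's inequality. The probability that $b^\top\hat Cb\le K/4$ while all the variances are at least $K/2$ is then at most $e^{Q/4}2^{-Q/2}\le e^{-Q/11}$. The unit sphere has a $1/N$-net with at most $(3N)^L=e^{o(Q)}$ points. Thus, outside an exceptional event, $b^\top\hat Cb\ge K/5$ for every unit vector $b$.

Given $J$ and $u$, the mean of $\hat C$ is $C$. If $C$ has a unit eigenvector $b$ with eigenvalue below $K/10$, then $b^\top\hat Cb<K/5$ with conditional probability at least $1/2$. Such weights are therefore exceptional, and we may take $c_0=K/10$.

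\subsection{Proof of the corollary}\label{C2}

Fix $J$ and $u$. Since $\phi$ is bounded and $\sigma_n>0$, the transition densities of Eq.~(\ref{model}) all dominate one positive function. A Markov chain with this property (Doeblin's condition) has a unique stationary law, and its time averages converge almost surely to stationary averages~\cite{MT}.

Regard random variables as vectors with inner product $\langle XY\rangle$. Let $\Pi$, $\Pi_\infty$, and $\Pi_s$ project onto the spans of the coordinates of $x_S(T)$, the coordinates of $x_S^\infty(T)$, and all the $\hat s_d$, respectively. In the Frobenius norm, $MC=\|\Pi\Pi_s\|_F^2$ and $MC_\infty=\|\Pi_\infty\Pi_s\|_F^2$. Both $\Pi$ and $\Pi_\infty$ have rank $L$, and the coordinates of $C^{-1/2}x_S(T)$ are an orthonormal basis of the range of $\Pi$. Hence
\[
\big(\sqrt{MC}-\sqrt{MC_\infty}\big)^2\le\|\Pi-\Pi_\infty\|_F^2
=2\|(1-\Pi_\infty)\Pi\|_F^2
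\le\frac{2}{\sigma_n^2}\big\langle|x_S(T)-x_S^\infty(T)|^2\big\rangle .
\]
With Eq.~(\ref{washout}) and the theorem, this gives $\sqrt{MC_\infty}\to\sqrt{MC_*}$ in mean square, which proves the first claim.

For the second claim, drive both trajectories with the same input and noise, and let $\Delta(t)\equiv x(t)-x^\infty(t)$. For $t\ge1$, this difference is independent of $\xi(t)$ and satisfies $|\Delta(t)|\le2\sqrt N\|J\|$. The argument before Eq.~(\ref{psi2}) gives $\E\,\phi'(\mu+\sigma_nZ)^2\le\E\,\phi'(\sigma_nZ)^2$ for all $\mu$. Writing each difference of activations as an integral of $\phi'$ and using Jensen's inequality, we obtain
\[
\langle|\Delta(t+1)|^2\rangle\le\|J\|^2\,\E\,\phi'(\sigma_nZ)^2\,\langle|\Delta(t)|^2\rangle .
\]
By (G2), $\|J\|\le2g+o(1)$ outside an exceptional event. If $4g^2\,\E\,\phi'(\sigma_nZ)^2<1$, the difference therefore decays geometrically, and Eq.~(\ref{washout}) holds with $T=\lceil\ln^2N\rceil$. \qed

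\begin{thebibliography}{99}
\bibitem{Jaeger2001} H. Jaeger, The ``echo state'' approach to analysing and training recurrent neural networks, GMD Report 148 (2001).
\bibitem{Maass2002} W. Maass, T. Natschl\"ager, and H. Markram, Neural Comput. \textbf{14}, 2531 (2002).
\bibitem{Jaeger2002} H. Jaeger, Short term memory in echo state networks, GMD Report 152 (2002).
\bibitem{Schuecker2018} J. Schuecker, S. Goedeke, and M. Helias, Phys. Rev. X \textbf{8}, 041029 (2018).
\bibitem{Haruna2019} T. Haruna and K. Nakajima, Phys. Rev. E \textbf{100}, 062312 (2019).
\bibitem{TA} S. Takasu and T. Aoyagi, Neuronal correlations shape the scaling behavior of memory capacity and nonlinear computational capability of reservoir recurrent neural networks, arXiv:2504.19657 (2025).
\bibitem{Clark2023} D. G. Clark, L. F. Abbott, and A. Litwin-Kumar, Phys. Rev. Lett. \textbf{131}, 118401 (2023).
\bibitem{White2004} O. L. White, D. D. Lee, and H. Sompolinsky, Phys. Rev. Lett. \textbf{92}, 148102 (2004).
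\bibitem{Shen2025} X. Shen and Y. Hu, Covariance spectrum in nonlinear recurrent neural networks, arXiv:2508.05288 (2025).
\bibitem{Clark2026} D. G. Clark, Linear equivalence of nonlinear recurrent neural networks, arXiv:2604.23489 (2026).
\bibitem{Bolthausen2014} E. Bolthausen, Commun. Math. Phys. \textbf{325}, 333 (2014).
\bibitem{Bayati2011} M. Bayati and A. Montanari, IEEE Trans. Inf. Theory \textbf{57}, 764 (2011).
\bibitem{Li2022} G. Li and Y. Wei, A non-asymptotic framework for approximate message passing in spiked models, arXiv:2208.03313 (2022).
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities} (Oxford University Press, 2013), Theorem 5.6.
\bibitem{DS} K. R. Davidson and S. J. Szarek, in \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1 (North-Holland, 2001), p.~317, Theorem II.13.
\bibitem{MT} S. Meyn and R. L. Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd ed. (Cambridge University Press, 2009), Chaps.~16 and 17.
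\end{thebibliography}

\end{document}
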